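\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\diamond}
\newcommand{\pair}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{Neural Kernel Chains on Finite Data are Spanned by Their Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heeringa, Spek and Brune showed that their neural chain reproducing kernel Banach spaces (cRKBS) contain all deep networks, and that on $N$ data points these spaces consist of networks of width at most $N$ with common hidden layers. We give a short proof. For the second statement we use only that linear forms commute with integrals and that a spanning set contains a basis. No duality theory is needed, and the layers are chosen independently of one another. The detailed form of the original theorem also asserts a smaller width and an exact formula for the norm. We show that neither holds in the stated generality, and we prove corrected versions by finite-dimensional arguments.
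\\ \\
\textbf{keywords: }Deep networks, Kernel chains, Weight sharing
\end{abstract}

\section{Introduction}
A function space for deep networks should contain every network, and on a finite data set it should contain nothing else. \citet{hsb}, abbreviated HSB below, constructed spaces with both properties by composing the kernels of reproducing kernel Banach spaces (RKBS). They found moreover that, on $N$ data points, one set of hidden layers of width $N$ serves for all functions in the space.

Their proof passes through a theory of dual pairs of RKBS. This paper shows that the theory can be bypassed. An integral of vectors in $\R^N$ lies in their span, so at each depth at most $N$ neurons span the whole space. The input of a neuron is a function from the previous depth, and is therefore a linear combination of the neurons chosen there. The coefficients are the weights of the network.

\subsection{Related work}
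We first list the sources of the single-layer arguments that we use, and then turn to results on depth.

\subsubsection{Shallow neural networks}
Integrals of neurons against a measure, normed by total variation, were studied by \citet{bach} and treated as RKBS by \citet{bartolucci23} and \citet{spek}. Sparse representations in these spaces are often derived from the abstract representer theorem of \citet{bredies}. An older route uses Carath\'eodory's theorem, as in \citet{rosset}, and the theorem of \citet{richter} that finitely many integrals can be matched by a finitely supported measure. We take this route for the statements about the norm, following the argument of \citet{bayer}.

\subsubsection{Deep neural networks}
Recursively defined spaces for deep ReLU networks were introduced by \citet{ew}. Representer theorems for other deep spaces are due to \citet{bartolucci24}, \citet{parhi} and \citet{nakhleh}. They concern minimisers over a whole input domain, and Nakhleh and Nowak point out that such results are not comparable with the finite-data theorem considered here.

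The only earlier proof of that theorem known to us is the one in HSB. The idea of sharing weights through a basis of neurons is theirs, and we keep it. For a given finite network, the same idea is used for pruning: one retains neurons that approximately span a layer on the data and absorbs the coefficients into the next layer \citep{chee,chau}.

\subsection{Our contribution}
We prove the main theorem of HSB (their Theorem~1) from the definitions. Its two halves are made precise in Theorems~\ref{thm:forward} and~\ref{thm:converse}. Numbers of statements in HSB refer to the arXiv text of January 2025.

\begin{theorem}\label{thm:main}
The neural cRKBS of depth $L$ with unrestricted parameters contains each network with $L$ hidden layers. In the other direction, for any neural cRKBS of depth $L$ on $N$ points there are $L$ fixed hidden layers of width at most $N$ from which every function in the space is obtained by a choice of output weights.
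\end{theorem}

HSB give detailed forms of the two halves in their Theorems~14 and~18. Their Theorem~14, with its norm bound, is contained in our Theorem~\ref{thm:forward}. Their Theorem~18 adds two claims to Theorem~\ref{thm:main}, and these cannot be proved as printed.
\begin{itemize}
\item \emph{All widths can be taken equal to the dimension of the last space.} We prove this for unrestricted parameters (Corollary~\ref{cor:width}). It is false for general parameter sets (Example~\ref{ex:width}).
\item \emph{With the shared hidden layers, the norm equals a weighted $\ell^1$-norm of the output weights.} This is false even for unrestricted parameters (Example~\ref{ex:norm}). It holds as an infimum if the last hidden layer may depend on the function, and up to a dimensional factor if all hidden layers are shared (Theorem~\ref{thm:norm}).
\end{itemize}
The proof of Theorem~\ref{thm:main} ends in Section~\ref{sec:sharing} and uses none of these additions.

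\section{Neural Chain Reproducing Kernel Banach Spaces}
This section recalls the construction of HSB and reduces it to one formula.

Let $\M(\Omega)$ denote the finite signed Radon measures on $\Omega$. A bounded Borel kernel $\varphi:Y\times\Omega\to\R$ defines an \emph{integral pair} of spaces, which consist respectively of the functions
\[
h(y)=\int_\Omega\varphi(y,w)\,d\mu(w),\quad \mu\in\M(\Omega),
\qquad\text{and}\qquad
q(w)=\int_Y\varphi(y,w)\,d\rho(y),\quad \rho\in\M(Y).
\]
The norm of $h$ is the infimum of $|\mu|(\Omega)$ over the measures representing it, and $q$ has the supremum norm. The pairing is the integral of $\varphi$ against $\rho\times\mu$, that is, $\pair{q}{h}=\int q\,d\mu$. In particular,
\begin{equation}\label{eq:reproduce}
\pair{\varphi(y,\cdot)}{h}=h(y).
\end{equation}

\begin{definition}\label{def:chain}
Let $X\subseteq\R^{d^0}$, and let $\B^0$ be the space of linear forms on $\R^{d^0}$. A \emph{neural cRKBS} is built from non-empty sets $\Omega^\ell\subseteq\B^{\ell-1}\times\R$ and Borel functions $\sigma^\ell:\R\to\R$ and $\beta^\ell:\Omega^\ell\to(0,\infty)$, for $\ell=1,\dots,L$, such that the following kernels are bounded.

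The pair $\B^1,\B^{1\di}$ is the integral pair on $X\times\Omega^1$ with kernel $K^1_x(g,b)=\sigma^1(g(x)+b)\beta^1(g,b)$. For $\ell\ge2$, the \emph{link} $\tilde\B^\ell,\tilde\B^{\ell\di}$ is the integral pair on $\B^{(\ell-1)\di}\times\Omega^\ell$ with kernel
\[
\tilde\varphi^\ell(q,(g,b))=\sigma^\ell(\pair{q}{g}+b)\,\beta^\ell(g,b).
\]
For $h\in\tilde\B^\ell$ put $(Ah)(x)=h(K^{\ell-1}_x)$. Then $\B^\ell$ is the range of $A$ with the quotient norm, $\B^{\ell\di}\subseteq\tilde\B^{\ell\di}$ is the annihilator of $\ker A$, the pairing is $\pair{q}{Ah}=\pair{q}{h}$, and $K^\ell_x=\tilde\varphi^\ell(K^{\ell-1}_x,\cdot)$.

The parameters are \emph{unrestricted} if $\Omega^\ell=\B^{\ell-1}\times\R$ for every $\ell$.
\end{definition}

For $w=(g,b)\in\Omega^\ell$, define the \emph{neuron} $s^\ell_w$ and its weighted version $\varphi^\ell_w$, both functions on $X$, by
\[
s^\ell_w(x)=\sigma^\ell(g(x)+b),\qquad \varphi^\ell_w=\beta^\ell(w)\,s^\ell_w .
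\]
HSB obtain the next formula from their consistency theorems. A substitution suffices.

\begin{lemma}\label{lem:formula}
For $\ell\geq1$, the space $\B^\ell$ consists of the functions
\begin{equation}\label{eq:formula}
f(x)=\int_{\Omega^\ell}\varphi^\ell_w(x)\,d\mu(w),\qquad\mu\in\M(\Omega^\ell),
\end{equation}
and $\|f\|_{\B^\ell}$ is the infimum of $|\mu|(\Omega^\ell)$ over the measures representing $f$.
\end{lemma}
\begin{proof}
For $\ell=1$ this is the definition, and $K^1_x$ acts as evaluation at $x$ by \eqref{eq:reproduce}. For $\ell\ge2$, \eqref{eq:reproduce} gives $\pair{K^\ell_x}{h}=(Ah)(x)$, so $K^\ell_x$ lies in $\B^{\ell\di}$ and also acts as evaluation at $x$. Hence $\tilde\varphi^\ell(K^{\ell-1}_x,w)=\varphi^\ell_w(x)$. So if $\mu$ represents $h$, then $Ah$ is the function \eqref{eq:formula}. The infima over $h$ and over $\mu$ combine into a single infimum over $\mu$.
\end{proof}

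A point mass in \eqref{eq:formula} shows that
\begin{equation}\label{eq:neuron}
s^\ell_w\in\B^\ell\qquad\text{and}\qquad\|s^\ell_w\|_{\B^\ell}\le 1/\beta^\ell(w).
\end{equation}

\section{Deep Neural Networks as Chain Functions}
We now fix notation for networks and prove the first half of Theorem~\ref{thm:main}.

A \emph{network} with hidden widths $d^1,\dots,d^L$ is given by matrices $W^{\ell-1}\in\R^{d^\ell\times d^{\ell-1}}$, biases $b^\ell\in\R^{d^\ell}$ and an output row $W^L\in\R^{1\times d^L}$. It computes $f$ through
\begin{equation}\label{eq:network}
z^0(x)=x,\qquad z^\ell=\sigma^\ell(b^\ell+W^{\ell-1}z^{\ell-1})\quad(1\le\ell\le L),\qquad f=W^Lz^L,
\end{equation}
where $\sigma^\ell$ acts on each coordinate. Width zero is allowed, with empty sums equal to $0$. Put $w^\ell_j=(W^{\ell-1}_{j\cdot}z^{\ell-1},b^\ell_j)$, where $W^{\ell-1}_{j\cdot}$ is the $j$th row. We call the network \emph{admissible} if $w^\ell_j\in\Omega^\ell$ for all $\ell$ and $j$. Its \emph{cost} is then
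\[
C=\sum_{j=1}^{d^L}\frac{|W^L_{1j}|}{\beta^L(w^L_j)} .
\]

\begin{theorem}[Inclusion]\label{thm:forward}
If an admissible network of cost $C$ computes $f$, then $f\in\B^L$ and $\|f\|_{\B^L}\le C$. If the parameters are unrestricted, every network is admissible.
\end{theorem}
\begin{proof}
The coordinates of $z^L$ are the neurons with parameters $w^L_j$, so the first claim follows from \eqref{eq:neuron} and the triangle inequality. Now let the parameters be unrestricted. The coordinates of $z^0$ lie in $\B^0$. If those of $z^{\ell-1}$ lie in $\B^{\ell-1}$, then $w^\ell_j\in\Omega^\ell$, so those of $z^\ell$ are neurons and lie in $\B^\ell$.
\end{proof}

\section{Representation on Finite Data: spanning neurons share their weights}
In this section $X$ has $N<\infty$ points. For $\ell\geq1$ the space $\B^\ell$ is then a subspace of $\R^X$, of dimension $n_\ell\le N$. We first complete the proof of Theorem~\ref{thm:main}, and then examine the two further claims about the width and the norm.

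\subsection{Weight sharing}\label{sec:sharing}

\begin{lemma}\label{lem:span}
The neurons $s^\ell_w$, $w\in\Omega^\ell$, span $\B^\ell$.
\end{lemma}
\begin{proof}
They lie in $\B^\ell$. A linear form on $\R^X$ that vanishes on all of them vanishes on $\B^\ell$, because it commutes with the integral \eqref{eq:formula}.
\end{proof}

\begin{theorem}[Weight sharing]\label{thm:converse}
Let $d^\ell\ge n_\ell$ for $\ell=1,\dots,L$; for instance, $d^\ell=N$. There are admissible hidden layers $z^1,\dots,z^L$ of these widths such that
\begin{equation}\label{eq:shared}
\B^\ell=\{a z^\ell : a\in\R^{1\times d^\ell}\}\qquad\text{for }\ell=0,\dots,L.
\end{equation}
In particular, every $f\in\B^L$ has the form \eqref{eq:network}, with only $W^L$ depending on $f$.
\end{theorem}
\begin{proof}
For each $\ell\ge1$, use Lemma~\ref{lem:span} to pick $d^\ell$ neurons that span $\B^\ell$, allowing repetitions. Let $(g^\ell_j,b^\ell_j)\in\Omega^\ell$ be their parameters and let $z^\ell$ be the column vector they form. With $z^0(x)=x$, this gives \eqref{eq:shared}. Since $g^\ell_j\in\B^{\ell-1}$, there is a row $W^{\ell-1}_{j\cdot}$ with $g^\ell_j=W^{\ell-1}_{j\cdot}z^{\ell-1}$. Therefore $z^\ell=\sigma^\ell(b^\ell+W^{\ell-1}z^{\ell-1})$ and $w^\ell_j=(g^\ell_j,b^\ell_j)\in\Omega^\ell$.
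\end{proof}

Theorem~\ref{thm:main} is now proved. Observe that any spanning family of neurons may be used in a layer, whatever is chosen in the other layers.

\begin{remark}
The data may also be a subset $S$ of a larger, possibly infinite, domain. Replace every function in the last two proofs by its restriction to $S$. This gives fixed hidden layers of width $|S|$ with which every $f\in\B^L$ can be reproduced on $S$.
\end{remark}

\subsection{The width}
Theorem~18 of HSB gives every layer the width $\dim\B^{L\di}$. This number is $n_L$. Indeed, the map $q\mapsto\pair{q}{\cdot}$ from $\B^{L\di}$ to the dual of $\B^L$ is injective because $\pair{q}{\varphi^L_w}=q(w)$, and it is surjective because its range contains all point evaluations.

\begin{corollary}\label{cor:width}
If the parameters are unrestricted, then all functions in $\B^L$ are computed with common hidden layers of widths $d^1=\dots=d^L=n_L$.
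\end{corollary}
\begin{proof}
Suppose first that no $\sigma^\ell$ is constant, and let $\ell\ge2$. Since row rank equals column rank, there is a set $T\subseteq X$ of $n_{\ell-1}$ points such that $\B^{\ell-1}$ restricts onto $\R^T$. The neurons of layer $\ell$ then restrict to all vectors in $\sigma^\ell(\R)^T$. Differences of such vectors include a non-zero multiple of each unit vector, so $n_\ell\ge n_{\ell-1}$. Thus Theorem~\ref{thm:converse} applies with $d^\ell=n_L$.

If some $\sigma^\ell$ is constant, then each neuron of layer $L$ is a constant function, with value $\sigma^L(t)$ for some $t$. So $n_L\le1$, and zero hidden matrices with a suitable last bias suffice.
\end{proof}

For general parameter sets, width $n_L$ can be too small.

\begin{example}\label{ex:width}
Let $X=\{-1,0,1\}$, $L=2$, $\beta^\ell=1$ and $\sigma^\ell(t)=\sigma(t)=1/(1+e^{-t})$. Take $\Omega^1=\B^0\times\R$ and $\Omega^2=\{(g,0)\}$, where $g(x)=\sigma(x+1)-\sigma(x-1)$. Then $\B^2$ is spanned by $\sigma\circ g$, so $n_2=1$. Every network whose hidden layers have width one is monotone. But $\sigma\circ g$ is not, since $g(0)=\tanh\frac12>\frac12\tanh1=g(\pm1)$.
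\end{example}

\subsection{The norm}
Theorem~18 of HSB also states that the shared network has cost exactly $\|f\|_{\B^L}$ for every $f$. The argument there identifies the atoms of a norm-minimising measure with the neurons fixed beforehand. However, a minimising measure need not exist, and when it does its atoms depend on $f$. Both obstructions occur under the hypotheses of HSB.

\begin{example}\label{ex:norm}
Let $X$ be the standard basis of $\R^N$ and let $L$ be arbitrary. Take unrestricted parameters, $\beta^\ell=1$, and the same bounded non-constant activation $\sigma$ in all layers. Linear forms take arbitrary values on $X$, so the neurons of the first layer form the set $\sigma(\R)^N$, which spans $\R^N$. The same then holds in every layer, and $n_L=N$.

(i) Let $\sigma(t)=1/(1+e^{-t})$. Each constant in $(0,1)$ is a neuron, so $f=1$ has norm at most $1$ by \eqref{eq:neuron}. Any network computing $f$ satisfies $1=\sum_jW^L_{1j}z^L_j(x)<\sum_j|W^L_{1j}|=C$. Hence no network for $f$, of any width, has cost $\|f\|_{\B^L}$.

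(ii) Let $\sigma(t)=2+\sin t$. The neurons form the closed cube $[1,3]^N$, and minimising measures exist by Theorem~\ref{thm:norm} below. Suppose that shared hidden layers with $d^L=N$ give $C\le D\|f\|_{\B^L}$ for all $f$. By \eqref{eq:neuron}, the cube lies in $D\conv\{\pm z^L_1,\dots,\pm z^L_N\}$. Comparing volumes and using Hadamard's inequality gives
\[
2^N\le \frac{(2D)^N}{N!}\,|\det(z^L_1,\dots,z^L_N)|\le\frac{(2D)^N(3\sqrt N)^N}{N!}.
\]
As $N!\ge(N/e)^N$, we get $D\ge\sqrt N/(3e)$. So the identity fails by an unbounded factor.
\end{example}

One must therefore give up either the equality or the sharing of the last hidden layer. For the second option we need a signed form of Richter's theorem, which we prove by the arguments of \citet{bayer} and Carath\'eodory. We write $\varphi_w$ and $\Omega$ for $\varphi^L_w$ and $\Omega^L$.

\begin{lemma}\label{lem:sparse}
If $\mu$ represents $f\in\B^L$, then $f=\sum_{j=1}^kc_j\varphi_{w_j}$ with $k\le n_L$, $w_j\in\Omega$ and $\sum_j|c_j|\le|\mu|(\Omega)$.
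\end{lemma}
\begin{proof}
We may assume $|\mu|(\Omega)=1$. Write $d\mu=\theta\,d|\mu|$ with $\theta$ Borel and $\pm1$-valued, and put $u(w)=\theta(w)\varphi_w-f$, so that $\int u\,d|\mu|=0$. Among the Borel sets $E$ of full $|\mu|$-measure, choose one for which $\spn u(E)$ has least dimension. If $0\notin\conv u(E)$, then finite-dimensional separation gives a non-zero linear form $\lambda$ on $\spn u(E)$ with $\lambda\ge0$ on $u(E)$. The integral of $\lambda\circ u$ over $E$ is zero, so $\lambda\circ u=0$ almost everywhere, contradicting the choice of $E$. Hence $0\in\conv u(E)$, and $f$ is a finite sum $\sum_jc_j\varphi_{w_j}$ with $\sum_j|c_j|\le1$.

Take such a sum with the fewest terms. Suppose that $\sum_ja_j\varphi_{w_j}=0$ with $a\ne0$, and choose the sign of $a$ so that $\sum_ja_j\sgn c_j\ge0$. Some $a_j\sgn c_j$ is then positive, so there is a first $t>0$ at which a coordinate of $c-ta$ vanishes. These coefficients represent $f$ with fewer terms, and $\sum_j|c_j-ta_j|=\sum_j|c_j|-t\sum_ja_j\sgn c_j\le1$. This contradiction shows that the $\varphi_{w_j}$ are linearly independent, so $k\le n_L$.
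\end{proof}

\begin{theorem}[Norm]\label{thm:norm}
Fix the hidden layers $z^1,\dots,z^{L-1}$ of Theorem~\ref{thm:converse}, and consider the admissible networks that extend them by a last hidden layer of width $n_L$.
\begin{enumerate}
\item[(a)] For each $f\in\B^L$, the norm $\|f\|_{\B^L}$ is the infimum of the costs of those networks that compute $f$. It is attained if and only if the infimum in Lemma~\ref{lem:formula} is attained. This happens for all $f$ if $Q=\{\varphi_w:w\in\Omega\}\cup\{0\}$ is closed in $\R^X$.
\item[(b)] For each $\varepsilon>0$, the last hidden layer can be fixed so that every $f\in\B^L$ is computed at a cost $C$ with $\|f\|_{\B^L}\le C\le(1+\varepsilon)\,n_L\|f\|_{\B^L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $n=n_L$; the case $n=0$ is trivial. By \eqref{eq:shared} for $\ell=L-1$, any $n$ neurons of layer $L$ can serve as the last hidden layer. With $W^L_{1j}=c_j\beta^L(w_j)$, the networks under consideration thus correspond to the sums $\sum_{j=1}^nc_j\varphi_{w_j}$, and the cost is $\sum_j|c_j|$.

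(a) Such a sum gives the measure $\sum_jc_j\delta_{w_j}$, whose total variation is at most the cost. Conversely, Lemma~\ref{lem:sparse} turns a measure into a sum whose cost is at most the total variation. So the two infima agree and are attained together. If the bounded set $Q$ is closed, then $\sum_j|c_j|$ has compact sublevel sets on $\{(c,v)\in\R^n\times Q^n:\sum_jc_jv_j=f\}$, and so has a minimum there. At a minimum, $c_j=0$ whenever $v_j=0$, so each such $v_j$ may be replaced by any $\varphi_w$.

(b) We use Auerbach's classical determinant argument. Take determinants in a fixed basis of $\B^L$. The supremum of $|\det(\varphi_{w_1},\dots,\varphi_{w_n})|$ over $w_1,\dots,w_n\in\Omega$ is finite, and it is positive by Lemma~\ref{lem:span}. Choose $w_1,\dots,w_n$ that achieve it within a factor $1+\varepsilon$. By Cramer's rule, the coordinate forms $\lambda_j$ of the basis $(\varphi_{w_j})$ satisfy $|\lambda_j(\varphi_w)|\le1+\varepsilon$ for all $w$. Integrating gives $|\lambda_j(f)|\le(1+\varepsilon)\|f\|_{\B^L}$, and $C=\sum_j|\lambda_j(f)|$. The lower bound is Theorem~\ref{thm:forward}.
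\end{proof}

\section{Discussion}
Our proof differs from that of HSB at three points. First, they reach \eqref{eq:formula} by showing that chaining preserves RKBS pairs and integral pairs (their Theorems~7, 9, 10 and~13). That route includes representing every element of $\B^{\ell\di}$ by a measure on $X$. Theorem~\ref{thm:main} needs only the substitution in Lemma~\ref{lem:formula}.

Second, their Lemma~17 finds a basis by selecting independent evaluation functionals and inverting a kernel matrix, and it compares dimensions by embedding each space in the dual of the other. The two sentences that prove Lemma~\ref{lem:span} take its place.

Third, they build the network by induction on the depth. We select all layers at once and read off the matrices afterwards. This also shows that the width of layer $\ell$ is governed by $n_\ell$ rather than $n_L$. For the statements about the norm, Lemma~\ref{lem:sparse} replaces the theorem of \citet{bredies}.

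After Lemma~\ref{lem:formula}, the proof of Theorem~\ref{thm:main} does not mention links or dual spaces. It therefore applies to any spaces defined recursively by \eqref{eq:formula}, provided that $w\mapsto\varphi^\ell_w(x)$ is bounded and Borel for each $x$. This matters for ReLU, whose link kernel is in general unbounded in its first argument.

\section{Summary and outlook}
On finite data, each space in a neural kernel chain is spanned by its neurons, and spanning families at consecutive depths always fit together into a network. This accounts for both the width bound and the weight sharing.

Sharing the last hidden layer has a price in norm. In the worst case on $N$ points, the best achievable ratio between cost and norm is at least $\sqrt N/(3e)$ by Example~\ref{ex:norm}, and at most $(1+\varepsilon)N$ by Theorem~\ref{thm:norm}. We have not determined its order for particular activations such as ReLU.

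\end{document}
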